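# How Hard Is It to Break Communities in Sparse Networks?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The density-based breaking of communities (DBC) problem asks for the fewest edges whose removal breaks $k$ given communities. Alim, Kuhnle and Thai proved it NP-complete and gave an $O(\log k)$ approximation. We show that the ratio $(1-\epsilon)\ln k$ is NP-hard in general, but that sparse networks admit ratios independent of $k$. For degeneracy $d$ we obtain $d\ln2+O(\sqrt d)$. For fixed maximum degree $D$ we obtain expected ratio $O(D^{2/3}\log^{4/3}D)$, and for large $D$ we prove a lower bound of $\Omega(\sqrt D/\log D)$ unless NP $\subseteq$ BPP. For the more general problem in which some edges are protected from removal, we determine the threshold with its leading constant: unless P = NP, the best polynomial-time ratio on $d$-degenerate networks is $(\frac12+o(1))\,d\sqrt{\ln d}$ as $d\to\infty$.**

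## I. Introduction

Many routing and containment protocols rely on certain groups of nodes staying densely connected. Alim, Kuhnle and Thai [1] measure the safety of this assumption by the least number of edge removals that push $k$ given communities below a density threshold. They prove that this problem, DBC, is NP-complete, and that a greedy algorithm, CVA, has ratio $O(\log k)$.

This guarantee weakens as the number of communities grows. Large networks, however, are often sparse. Is the logarithm necessary, and what replaces it in a sparse network?

General covering algorithms give partial answers. Frequency-based rounding [10] has ratio $O(d^2)$ on networks of degeneracy $d$, and the greedy analysis [7] gives $O(D)$ on networks of maximum degree $D$. We know of no better published bounds for DBC. Two obstacles stand in the way. First, a community need not be a clique, so a network of bounded degeneracy can contain superlinearly many communities. Second, the natural linear program has integrality gap $\Omega(D)$.

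Our contributions are the following.

- We strengthen NP-completeness to NP-hardness of the ratio $(1-\epsilon)\ln k$, so CVA has the best leading constant on general networks. For large fixed maximum degree $D$, we prove hardness $\Omega(\sqrt D/\log D)$ unless NP $\subseteq$ BPP.
- We improve $O(d^2)$ to $d\ln2+O(\sqrt d)$ by a deterministic polynomial-time algorithm. We improve $O(D)$ to $O(D^{2/3}\log^{4/3}D)$ by a randomized algorithm that is polynomial for fixed $D$.
- When the input may also protect edges from removal, we give a $(\frac12+o(1))d\sqrt{\ln d}$ approximation and matching NP-hardness. This lower bound needs protected edges.

Section II treats DBC, and Section III treats protected edges. Section IV compares the results with CVA and the linear program. Section V discusses related work, and Section VI concludes.

## II. Density-based analysis

### A. Network Model and Problem Definition

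Let $G=(V,E)$ be a simple graph. For $C\subseteq V$, let $E(C)$ be the set of edges inside $C$. Put $s=|C|\ge2$ and $N=\binom s2$. Following [1], $C$ is a *community* if $|E(C)|\ge N^{1-1/N}$. Equivalently, it has at most
$$\mu(s)=\lfloor N-N^{1-1/N}\rfloor$$
nonadjacent pairs. It is *broken* when edge removals make this fail. Its *demand* $b_C\in[1,\mu(s)+1]$ is the number of its edges that must be removed to break it.

**Definition (DBC).** Given $G$ and a set $\mathscr C$ of $k\ge1$ communities, find a smallest $S\subseteq E$ with $|S\cap E(C)|\ge b_C$ for all $C\in\mathscr C$.

We write $x(P)=\sum_{e\in P}x_e$. The linear relaxation is
$$\lambda=\min\{x(E): x(E(C))\ge b_C\ \ \forall C\in\mathscr C,\ \ 0\le x\le1\},\tag{1}$$
and $1\le\lambda\le OPT$.

A graph is *$d$-degenerate* if its vertices can be ordered so that each $v$ has at most $d$ later neighbors. Such an order can be found in polynomial time. Let $N^+(v)$ be the set of later neighbors, and let $N^+[v]=N^+(v)\cup\{v\}$. The *tail* of an edge is its earlier end.

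**Lemma 1.** *We have $\ln\binom s2-2\le\mu(s)\le\ln\binom s2$, and every community is connected. In a $d$-degenerate graph, a community has at most $2d+3$ vertices, so $\mu(|C|)\le\bar\mu:=\lfloor2\ln(2d+3)\rfloor$.*

*Proof:* Apply $y-y^2/2\le1-e^{-y}\le y$ with $y=(\ln N)/N$ to get the bounds on $\mu$. A disconnected set has at least $s-1>\ln\binom s2$ nonadjacent pairs. Finally, $\binom s2-2\ln s\le|E(C)|\le ds$ gives $s\le2d+3$. ■

### B. Complexity of DBC

**Theorem 1.** *(a) For every fixed $\epsilon>0$, it is NP-hard to approximate DBC within $(1-\epsilon)\ln k$.*

*(b) There is $c>0$ such that, for every sufficiently large fixed $D$, DBC on networks of maximum degree at most $D$ has no polynomial-time $c\sqrt D/\log D$ approximation unless NP $\subseteq$ BPP.*

Both parts use the hitting set problem, which asks for the fewest points meeting every set of a given family.

**Lemma 2.** *Consider a hitting set instance with $k$ distinct nonempty sets, in which each point shares a set with at most $t$ other points. It can be converted in polynomial time into a DBC instance with $k$ communities, maximum degree at most $4t+3$, and the same optimum.*

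*Proof:* For each point $i$, create a block $\{u_i,u_i',v_i,v_i'\}$ with all internal edges except $u_iv_i'$. Join two blocks completely if their points share a set.

Let $T$ be a set with $f$ points. Since $\binom{3f}2<4.5f^2<e^{f+1}$, we have $\mu(3f)\le f$. Form $C_T$ by taking $\{u_i,u_i',v_i'\}$ for $\mu(3f)$ of the points of $T$, and $\{u_i,u_i',v_i\}$ for its other points. Then $C_T$ has exactly $\mu(3f)$ nonadjacent pairs, so it is a community of demand one.

A hitting set gives a solution by removing $u_iu_i'$ for each chosen $i$. Conversely, an edge with an end in block $i$ lies only in communities $C_T$ with $i\in T$. Replacing each removed edge by such a point gives a hitting set that is no larger. ■

*Proof of Theorem 1:* It is NP-hard to approximate set cover with $k$ elements, or equivalently hitting set with $k$ sets, within $(1-\epsilon)\ln k$ [6]. Lemma 2 gives (a).

For (b) we use Label Cover [2], [15]. For every fixed $\eta\in(0,1/2)$, there is an alphabet $\Sigma$ of size $\eta^{-O(1)}$ for which the following is NP-hard. Given projection constraints on the edges of a biregular bipartite graph, distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction. Replicating variables makes the graph regular without changing the value. Let it have $n$ variables. Fix an integer $q\ge2$, and take $\eta=1/(4q^2)$ and $r=\lceil\log_2|\Sigma|\rceil=O(\log q)$.

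*Encoding.* Give each label $a$ the graph $X_a\subseteq[r]\times[q]$ of an independent random function $[r]\to[q]$. By the AM–GM inequality, a fixed set of at most $rq/4$ points contains $X_a$ with probability at most $4^{-r}$. Moreover,
$$2^{rq}|\Sigma|^{q+1}4^{-r(q+1)}<1.$$
We can therefore fix the $X_a$ so that every set of at most $rq/4$ points contains $X_a$ for at most $q$ labels.

Give each variable $u$ its own copy of $[r]\times[q]$, with subsets $X_a^u$. A point set $Y$ *meets* the constraint $uv$ if $X_a^u\cup X_b^v\subseteq Y$ for some satisfying pair $(a,b)$. In the satisfiable case, some $Y$ of size $nr$ meets all constraints.

In the other case, let $|Y|\le nrq/32$. At most $n/8$ variables have more than $rq/4$ points in $Y$, and they touch at most a quarter of the constraints. Every other variable has a list of at most $q$ labels whose encodings lie in $Y$. Choosing labels at random from these lists shows that the constraints met between such variables form at most a $q^2\eta=1/4$ fraction of all constraints. Thus $Y$ meets at most half of the constraints.

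*Sparsification.* Sample $M=16nrq$ constraints independently and uniformly. In the unsatisfiable case, Hoeffding's inequality shows that every $Y$ of size at most $nrq/32$ fails at least $M/4$ samples, except with probability $2^{nrq}e^{-M/8}$.

Discard a sample if one of its variables lies in more than $3200rq$ other samples. The expected number of other samples at a variable is at most $32rq$, so each sample is discarded with probability at most $0.02$. Hence fewer than $M/4$ are discarded with probability at least $0.92$. With probability at least $2/3$, every such $Y$ therefore fails a retained constraint.

*Construction.* For each retained constraint $uv$, list all subsets of its $2rq$ points that intersect $X_a^u\cup X_b^v$ for every satisfying pair $(a,b)$. If $Y$ meets the constraint, it hits all these subsets. Otherwise, the complement of $Y$ in the $2rq$ points is listed and is not hit.

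This hitting set instance has polynomial size for fixed $q$, and its gap is at least $q/32$. Each point shares a set with $O(r^2q^2)$ others. Apply Lemma 2 with a suitable $q=\Theta(\sqrt D/\log D)$. ■

### C. Solutions to DBC

We use a standard form of the greedy bound. Write $\ln^+z=\max(0,\ln z)$.

**Lemma 3.** *Let sets $P\subseteq F$ have positive integer demands $b_P$ with sum $B$. Suppose $y\in[0,1]^F$ satisfies $y(P)\ge b_P$ for all $P$, and let $t\ge\max(1,y(F))$. The greedy algorithm meets all demands with at most $t(\ln^+(B/t)+2)$ distinct elements.*

*Proof:* Restricted to the unchosen elements, $y$ satisfies the residual demands. If these sum to $B'$, some unchosen element lies in at least $B'/t$ unsatisfied sets. After $\lceil t\ln^+(B/t)\rceil$ steps the residual sum is at most $t$, and each later step lowers it by at least one. ■

*Preprocessing.* Let $G$ be $d$-degenerate. We may assume that $d$ exceeds a large absolute constant, by increasing it if necessary. Take an optimal solution $x$ of (1) and put
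$$S_0=\{e:x_e\ge d^{-1/2}\},\qquad F=\{e:d^{-4}\le x_e<d^{-1/2}\}.$$
Then $|S_0|\le\sqrt d\,\lambda$ and $|F|\le d^4\lambda$. For a community not broken by $S_0$, let $b_C'=b_C-|S_0\cap E(C)|\ge1$ and $F_C=F\cap E(C)$. By Lemma 1,
$$x(F_C)\ge b_C'-\tbinom{2d+3}2d^{-4}\ge(1-1/d)\,b_C'.\tag{2}$$

Let $W$ be the set of ends of edges in $F$. Call an edge of $G$ *popular* if both its ends lie in $N^+(w)$ for more than $d^6$ vertices $w\in W$. Once the popular edges are removed, few distinct sets $F_C$ remain to be covered, however large $k$ is.

**Algorithm 1: Breaking communities in a degenerate network**

1. Solve (1) and compute $S_0$, $F$ and the set $S_1$ of popular edges.
2. List the distinct sets $F_C$ over all communities not broken by $S_0\cup S_1$. Give each the largest corresponding demand $b_C'$.
3. Meet these demands greedily with a set $S_2\subseteq F$.
4. Return $S_0\cup S_1\cup S_2$.

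**Theorem 2.** *On $d$-degenerate networks, Algorithm 1 runs in polynomial time and breaks all communities with at most $(d\ln2+O(\sqrt d))\lambda$ edges.*

*Proof:* The output is feasible because $S_2$ is disjoint from $S_0$. Since $|W|\le2d^4\lambda$, we have $|S_1|\le|W|\binom d2/d^6\le\lambda$.

Let $C$ be a community not broken by $S_0\cup S_1$. The set $F_C$ is determined by $C\cap W$, so we count the possibilities for $C\cap W$.

At most $\bar\mu$ pairs in $C$ are nonadjacent or popular. Let $Y$ be the set of their ends, so that $|Y|\le2\bar\mu$. By (2), $|F_C|\ge(1-1/d)\sqrt d$, and hence $|C\cap W|\ge d^{1/4}\ge2\bar\mu+3$.

Let $a<a'$ be the last two vertices of $(C\cap W)\setminus Y$. Each is adjacent to every other vertex of $C$, and $aa'$ is not popular. Every $w\in C\cap W$ before $a$ has $a,a'\in N^+(w)$. Every other $w\in C\cap W$ lies in $N^+[a]$. Thus $C\cap W$ lies in a set of at most $d^6+d+1$ vertices that depends only on $aa'$.

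Let $v$ be the first vertex of $C\cap W$. Then $v<a$, so $a,a'\in N^+(v)$. The vertices of $C\cap W$ outside $N^+[v]$ are nonadjacent to $v$, so there are at most $\bar\mu$ of them. Choose $v$, then $aa'$, then the part inside $N^+(v)$, and then the remaining vertices. This gives at most
$$|W|\cdot d^2\cdot2^d\cdot(d^6+d+2)^{\bar\mu}\le\lambda\,2^de^{O(\log^2d)}$$
possibilities.

Each demand is at most $\bar\mu+1$. By (2), Lemma 3 applies with $y=x/(1-1/d)$ on $F$ and $t=\lambda/(1-1/d)$. It gives $|S_2|\le(d\ln2+O(\log^2d))\lambda$. ■

For bounded maximum degree we can go below the integrality gap. We cover the large communities by small regions with little overlap, and solve each region exactly.

**Theorem 3.** *On networks of maximum degree $D\ge2$, DBC has a randomized algorithm with expected ratio $O(D^{2/3}\log^{4/3}D)$. Its running time is $2^{O(D^3)}$ times a polynomial in the input size.*

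*Proof:* We may assume that $D$ is large. Use Lemma 1 with $d=D$, and let $m=\lceil D^{2/3}\ln^{1/3}D\rceil$. Call a community *large* if it has at least $m$ vertices, and *small* otherwise.

*Small communities.* Communities are connected, so each edge lies in at most $(mD)^m$ small ones. The greedy algorithm has ratio $1+\ln\Delta$ when each edge lies in at most $\Delta$ communities [7]. It therefore breaks all small communities with $O(m\log D)\cdot OPT$ edges.

*Regions.* For a vertex $c$, define
$$\Gamma(c)=\{u:|N(u)\cap N(c)|\ge m/4\}.$$
This relation is symmetric, and counting walks of length two gives $|\Gamma(c)|\le4D^2/m$.

Call $c$ a *hub* of a large community $C$ if it is adjacent to at least half of $C$. Each $u\in C$ is adjacent to all but at most $\bar\mu+1$ vertices of $C$. Hence every vertex of $C$ is a hub, and $C\subseteq\Gamma(c)$ for every hub $c$.

Put $g=\lceil3\log_2D\rceil$. We claim that some $g$-tuple of vertices of $C$ has at least $m/2$ common neighbors, all of them hubs of $C$. Every tuple has at least $|C|-g-\bar\mu\ge m/2$ common neighbors. At most $(2D+3)D<2^g$ vertices have a neighbor in $C$, and a non-hub is a common neighbor of a uniformly random tuple with probability less than $2^{-g}$. A union bound proves the claim.

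*Centers.* Make each vertex a center independently with probability $p=(4g+2)\ln D/m$. Then, for each large community with no hub among these centers, make all its vertices centers.

If $v$ is added in the second step, some tuple in $\Gamma(v)^g$ has at least $m/2$ common neighbors, none chosen in the first step. This has probability at most $D^{2g}e^{-pm/2}=1/D\le p$. Each vertex is therefore a center with probability at most $2p$.

*Solution.* For each center $c$, find by exhaustive search a smallest edge set breaking all large communities inside $\Gamma(c)$. The union of these sets breaks every large community.

If $S^*$ is an optimal solution of the whole instance, the set found for $c$ has at most $|S^*\cap E(\Gamma(c))|$ edges. An edge $uv$ lies in $E(\Gamma(c))$ only if $c\in\Gamma(u)$. The expected total is thus at most
$$2p\cdot\frac{4D^2}m\,|S^*|=O(D^{2/3}\log^{4/3}D)\,|S^*|.$$
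The cost of the small communities has the same order. ■

## III. A general framework

An attacker may be unable to remove certain links, such as wired connections in a partly wireless network.

**Definition (PDBC).** The input is a DBC instance and a set of *protected* edges. The goal is to break all communities with the fewest unprotected edges. We assume that a solution exists.

DBC is the case with no protected edges. Algorithm 1 does not extend to PDBC, since popular edges may be protected. We show that a loss of order $\sqrt{\log d}$ is then necessary and sufficient.

### A. Complexity of PDBC

**Theorem 4.** *There is a constant $c_0$ such that, for every sufficiently large fixed $d$, it is NP-hard to approximate PDBC within $\frac12d\sqrt{\ln d}-c_0d$. This holds even on networks with a vertex cover of size at most $d$, which have treewidth and degeneracy at most $d$.*

We use the construction of Dinur, Guruswami, Khot and Regev [5, Section 4, Lemmas 4.2 and 4.3], which has the following properties. Fix $j\ge3$ and a small rational $\delta>0$, and put $p=1-1/(j-1-\delta)$. The construction produces a hypergraph $H$ whose hyperedges have at most $j$ vertices.

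Its vertices are the pairs $(\xi,A)$, where $\xi$ is a variable with a label set $R_\xi$ of bounded size and $A\subseteq R_\xi$. The weight of $(\xi,A)$ is $w_\xi p^{|A|}(1-p)^{|R_\xi\setminus A|}$. The $w_\xi$ sum to one and have a polynomially bounded common denominator. It is NP-hard to distinguish the following cases.

- **Yes:** There are labels $\alpha(\xi)\in R_\xi$ such that every hyperedge contains a vertex $(\xi,A)$ with $\alpha(\xi)\notin A$.
- **No:** Every vertex set of weight at least $\delta$ contains a hyperedge.

*Proof of Theorem 4:* Put $s=\lfloor d/2\rfloor$, $\nu=\lceil2\ln d\rceil$, $h=s-3\nu$ and $\delta=4^{-d}$. Let $j$ be the largest integer with $\binom j2\le\mu(s)$. By Lemma 1, $j=2\sqrt{\ln d}+O(1)$, and both $j$ and $\mu(s)$ are at most $\nu$. Take $H$ as above.

*Construction.* The *core* of the network consists of a set $Z$ of $2h$ vertices and a set $Q$ of $6\nu$ vertices. Split $Q$ into $3\nu$ nonadjacent pairs, and make all other core pairs adjacent.

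Let $\pi$ be the distribution on $Z\cup\{\bot\}$ that gives each $z\in Z$ probability $(1-p)/h$. Create a set $U$ consisting of copies of the pairs $(\xi,\omega)$, where $\omega\in(Z\cup\{\bot\})^{R_\xi}$. The number of copies is proportional to $w_\xi\prod_i\pi(\omega_i)$, and polynomially many suffice.

Make $U$ independent and join it completely to the core. The core is a vertex cover of size $2s\le d$. Protect all edges except those between $U$ and $Z$.

For each $J\subseteq Z$ with $|J|=h$, define $\phi_J:U\to V(H)$ by
$$\phi_J(\xi,\omega)=(\xi,\{i:\omega_i\notin J\}).$$
Since $\pi(J)=1-p$, this map sends the uniform distribution on $U$ to the weights of $H$.

For every $J$ and every $I\subseteq U$ that $\phi_J$ maps bijectively onto a hyperedge, list the set $J\cup I\cup Q_I$. Here $Q_I\subseteq Q$ has $3\nu-|I|$ vertices and contains exactly $\mu(s)-\binom{|I|}2$ nonadjacent pairs. It exists because $|I|,\mu(s)\le\nu$. Each listed set has $s$ vertices and exactly $\mu(s)$ nonadjacent pairs. It is thus a community of demand one, and its unprotected edges are those between $I$ and $J$.

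*Yes case.* For each $u=(\xi,\omega)$ with $\omega_{\alpha(\xi)}\ne\bot$, remove the edge from $u$ to $\omega_{\alpha(\xi)}$. For every listed $(J,I)$, some $u\in I$ has $\omega_{\alpha(\xi)}\in J$, so all communities are broken. The cost is $2(1-p)|U|$.

*No case.* Fix a solution. Let $U_J$ be the set of vertices of $U$ with no removed edge to $J$. If $\phi_J(U_J)$ contained a hyperedge, choosing a preimage in $U_J$ for each of its vertices would give an unbroken community. Hence $|U_J|<\delta|U|$.

A vertex of $U$ with at most $h$ removed edges lies in some $U_J$, and there are at most $2^d$ sets $J$. The solution therefore has at least $(1-2^{-d})h|U|$ edges.

The ratio between the two cases is at least
$$\tfrac12(1-2^{-d})\,h\,(j-1-\delta)=\tfrac12d\sqrt{\ln d}-O(d).\qquad■$$

### B. Solution to PDBC

**Theorem 5.** *On $d$-degenerate networks with $d\ge2$, PDBC has a deterministic polynomial-time algorithm with ratio $\frac12d\sqrt{\ln d}+O(d\ln^{1/4}d)$.*

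*Proof:* Add $x_e=0$ to (1) for each protected edge, and preprocess as in Section II-C. Inequality (2) still holds. Put
$$\epsilon=(\ln d)^{-1/4},\qquad \rho=\frac1{1-1/d}\sqrt{\frac{2\bar\mu}{1-2\epsilon}}=2\sqrt{\ln d}+O(\ln^{1/4}d).$$

Fix a community $C$ not broken by $S_0$. For $u\in C$, let $m_u$ be the total $x$-value of the edges of $F_C$ with tail $u$, and put $m=x(F_C)$. When $m_u>0$, define the *piece*
$$P(C,u)=\{e\in F_C:\text{the tail of }e\text{ lies in }N^+[u]\}.$$
Say that $C$ has type 1 if some piece has value at least $\epsilon m$, and type 2 otherwise.

*Type 1.* Select one such piece for each community of type 1. Give each distinct selected piece the largest corresponding demand $b_C'$.

A piece $P(C,u)$ is determined by the vertices of $C$ reachable from $u$ in at most two forward steps in $G$. Those outside $N^+[u]$ are later than $u$, hence nonadjacent to it, so there are at most $\bar\mu$ of them. Since $u$ is the tail of an edge of $F$, the number of distinct pieces is at most
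$$|F|\,2^d(d^2+1)^{\bar\mu}\le\lambda e^{O(d)}.$$
By (2), the vector $y=2x/\epsilon$ satisfies their demands, and $y\le1$ on $F$. Lemma 3 meets these demands with $O(d\lambda/\epsilon)$ edges.

*Type 2.* Expand $m^2=\sum_{u,w\in C}m_um_w$. The terms in which $u$ and $w$ are equal or adjacent sum to at most
$$2\sum_{u:\,m_u>0}m_u\,x(P(C,u))\le2\epsilon m^2.$$
There are at most $2\bar\mu$ other terms, so $(1-2\epsilon)m^2\le2\bar\mu\max_um_u^2$. By (2),
$$\rho\,m_u\ge b_C'\quad\text{for some }u\in C.\tag{3}$$

Now let $y=\rho x$, which is at most one on $F$. For each vertex $u$, let $F^u$ be the set of edges of $F$ with tail $u$. Sort $F^u$ by increasing $y$-value. Keep the longest initial segment whose total is less than one, and remove the remaining edges.

A subset of $F^u$ with $y$-value at least an integer $b\ge1$ has removed value greater than $b-1$. It therefore contains at least $b$ removed edges. By (3), all residual demands of type 2 are met.

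To bound the cost, suppose that $g$ edges of $F^u$ are kept and $f\ge1$ are removed, and put $n=g+f\le d$. The first $g+1$ edges have total value at least one, so every later edge has value at least $1/(g+1)$. Thus $y(F^u)\ge n/(g+1)$, and
$$f\le\frac{f(g+1)}n\,y(F^u)\le\frac{(n+1)^2}{4n}\,y(F^u)\le\frac{d+3}4\,y(F^u).$$
The sets $F^u$ are disjoint, so this step removes at most $(d+3)\rho\lambda/4$ edges.

Together with $S_0$, the two steps break every community, using at most
$$\Big(\sqrt d+O(d/\epsilon)+\frac{(d+3)\rho}4\Big)\lambda$$
unprotected edges. This is the stated bound. ■

**Corollary 1.** *Unless P = NP, the optimal polynomial-time approximation ratio for PDBC on $d$-degenerate networks is $(\frac12+o(1))d\sqrt{\ln d}$ as $d\to\infty$. The same holds for networks of treewidth at most $d$.*

## IV. Worst-case evaluation

We report no experiments. Two examples show what the existing methods cannot achieve.

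### A. CVA on sparse networks

CVA repeatedly removes an edge lying in the most unbroken communities. Take vertices $z,r_1,r_2,c_1,\dots,c_g$ and all edges $zr_i$, $zc_j$ and $r_ic_j$. For each $(i,j)$, add $3^j$ vertices $w$ adjacent only to $r_i$ and $c_j$, and list each set $\{z,r_i,c_j,w\}$. These are communities of demand one, and the network is 3-degenerate.

Removing $zr_1$ and $zr_2$ breaks them all. However, when the communities with indices up to $j$ remain, $zc_j$ lies in $2\cdot3^j$ of them and every other edge lies in fewer. CVA therefore removes $g=\Theta(\log k)$ edges. Algorithm 1 has constant ratio on these networks.

### B. The linear program

Apply Lemma 2 to all $\lceil n/2\rceil$-subsets of $n=\lfloor D/4\rfloor$ points. The maximum degree is below $D$, and the optimum exceeds $n/2$. Giving each edge $u_iu_i'$ the value $2/n$ is feasible for (1), so the integrality gap is $\Omega(D)$.

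Thus Theorem 2 is optimal up to a constant factor among bounds relative to (1), and no such bound can give Theorem 3.

## V. Related work

The closest work is [1], which introduced DBC and reduced it to set multicover. Chen et al. [4] study the breaking of truss-based and core-based communities. For hitting $t$-cliques by edges, Guruswami and Sandeep [9] give the ratio $t^2/4$, extending the bound of Krivelevich for triangles [12]. That ratio is quadratic in the community size.

Bounding a covering ratio by counting distinct traces is the idea behind shallow-cell complexity [3], [17]. For communities the trace count need not be linear, because they can contain nonadjacent vertices. The popular edges of Theorem 2 and the two types of Theorem 5 deal with this difficulty. The random tuple in Theorem 3 is an instance of dependent random choice [8], and solving overlapping regions exactly is in the spirit of Baker's method [18].

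Theorem 1(b) follows the route from Label Cover to set cover of Lund and Yannakakis [14]. It uses random sparsification as in [13], [16], and its encoding is a list-disjunct family [11]. Theorem 4 superimposes copies of the hypergraph of [5], one for each half of the set $Z$.

## VI. Conclusion

The logarithmic ratio for DBC is optimal on general networks unless P = NP. It can be replaced by $O(d)$ for degeneracy $d$, and by a ratio sublinear in $D$ for fixed maximum degree $D$. With protected edges, the threshold for degeneracy is $(\frac12+o(1))d\sqrt{\ln d}$.

Without protected edges, our bounds for sparse networks do not match. Assuming NP $\not\subseteq$ BPP, the optimal exponent lies between $1/2$ and $2/3$ for maximum degree, and between $1/2$ and $1$ for degeneracy. Determining these exponents remains open.

## References

[1] M. A. Alim, A. Kuhnle, and M. T. Thai. Are communities as strong as we think? *ASONAM*, 2014.

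[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.

[4] H. Chen, A. Conte, R. Grossi, G. Loukides, S. P. Pissis, and M. Sweering. On breaking truss-based and core-based communities. *ACM TKDD*, 2024.

[5] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005. Numbering follows arXiv:cs/0304026.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[7] G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Math. Oper. Res.*, 1982.

[8] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.

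[9] V. Guruswami and S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344.

[10] N. G. Hall and D. S. Hochbaum. A fast approximation algorithm for the multicovering problem. *Discrete Appl. Math.*, 1986.

[11] P. Indyk, H. Q. Ngo, and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.

[12] M. Krivelevich. On a conjecture of Tuza about packing and covering of triangles. *Discrete Math.*, 1995.

[13] B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. *SODA*, 2014.

[14] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[16] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[17] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC*, 2010.

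[18] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
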